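\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=3cm, left=3cm, right=2cm, bottom=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{An elementary proof of explicit bounds for optimal controls with a free end-point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We give a short proof, with smaller constants, of the Oliveira--Smirnov bounds for optimal controls in a Lagrange problem with a free end-point and dynamics $\dot x=g(t,x)u$. The Lagrangian $L$ is positive, superlinear and strongly convex in $u$, and $g$ is bounded. In the nonautonomous case $\nabla g$ is also bounded and $|\nabla_{(t,x)}L|\leq\xi L+\delta$. This is the growth condition used in the original proof. The original statement prints a different one, under which we show the nonautonomous bound to be false. Our proof compares the optimal process with a slowed-down copy of itself and needs no necessary conditions of optimality.
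\end{abstract}

\section{Introduction}

The question of whether a minimizer has bounded velocity goes back to Tonelli \cite{To}. It has been studied extensively in the calculus of variations (see, e.g., \cite{ClV,AAB,Ce,DF}) and in optimal control \cite{ST,M,BM}. This paper concerns the Lagrange problem
\begin{equation}\label{P}
\int_0^1L(t,x(t),u(t))\,dt\rightarrow\inf,\qquad
\dot x(t)=g(t,x(t))u(t),\qquad x(0)=0,
\end{equation}
where $x(t)\in R^n$, $u(t)\in R^m$, and $x(1)$ is free. Oliveira and Smirnov \cite{OS} gave explicit bounds for its optimal controls, for strongly convex $L$, in two cases:
\begin{enumerate}
\item neither $L$ nor $g$ depends on $t$;
\item $g$ depends on $t$ only.
\end{enumerate}
Following \cite{G,ST}, they pass to a time-optimal problem. They then convexify it, apply necessary conditions for differential inclusions, and estimate the adjoint variables.

We obtain both bounds from one comparison. Slow the optimal process down on the set where $|u|>r$, and discard the part that now falls after time $1$. Discarding is allowed because the end-point is free, and it can only lower the cost because $L>0$. If $r$ is large, strong convexity makes the saving exceed the price of the delay, so the set must have measure zero. Under conditions (C1)--(C4) below, the same argument covers a matrix $g$ that depends on both $t$ and $x$.

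Changes of time are a classical tool in this subject. In \cite{AAB,DF} they give conditions of Du Bois-Reymond type, from which Lipschitz regularity is deduced. Slowing a trajectory down where it is fast is an idea of \cite{AS,Ce,CF}, and doing so without restoring the second end-point occurs in the study of the Lavrentiev phenomenon \cite{AS}. The closest results for control systems are those of Mariconda \cite{M} and of Bettiol and Mariconda \cite{BM}. They give uniform bounds for much more general Lagrangians, but for $g$ independent of $t$. What is added here is the observation that, for problem (\ref{P}), slowing down alone gives the constants of \cite{OS}. We need no Du Bois-Reymond condition, no adjoint variable, and no compensating acceleration on a second set.

One hypothesis of \cite{OS} has to be corrected. Its growth condition is printed with an extra factor, which the proof there does not take into account. The autonomous bound is unaffected. The nonautonomous bound is false as printed (Section \ref{ex}), and we prove it under the condition that \cite{OS} actually uses.

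We write $|\cdot|$ for the Euclidean norm of a vector, the operator norm of a matrix, and the Lebesgue measure of a set. The closed unit ball of $R^n$ is $B_n$, and $\chi_S$ is the indicator function of $S$. A process $(u,x)$ is admissible if $u$ is integrable, $x$ is absolutely continuous, and the constraints in (\ref{P}) hold.

\section{Main results}

Let $L$ and $g$ be continuously differentiable. We use the following conditions, each required for all values of the variables.

\medskip
\noindent (C1) $L(t,x,u)\geq\theta(|u|)>0$, where $r/\theta(r)\rightarrow0$ as $r\rightarrow\infty$.

\medskip
\noindent (C2) For some $\mu>0$,
$$
L(t,x,u)+\langle\nabla_uL(t,x,u),v-u\rangle+\frac{\mu}{2}|v-u|^2\leq L(t,x,v).
$$
(C3) For some $\xi,\delta>0$, $\;|\nabla_{(t,x)}L(t,x,u)|\leq\xi L(t,x,u)+\delta$.

\medskip
\noindent (C4) For some $c_g,c_{\nabla g}>0$, $\;|g(t,x)|\leq c_g$ and $|\nabla_{(t,x)}g(t,x)|\leq c_{\nabla g}$.

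\medskip
Conditions (C1), (C2) and (C4) are those of \cite{OS}. In place of (C3), that paper prints
\begin{equation}\label{printed}
|\nabla_{(t,x)}L(t,x,u)|\,|g(t,x)u|\leq\xi L(t,x,u)+\delta .
\end{equation}
However, the estimates in \cite[Sections 4 and 6]{OS} use (C3), and the companion paper \cite{OS2} states the condition in the form (C3).

Choose $r_0>0$ such that $\theta(r)\geq r$ for $r\geq r_0$, and put
$$
c=r_0+\int_0^1L(t,0,0)\,dt,\qquad
\Omega=[0,1]\times c_gcB_n,\qquad
\Lambda_0=\max_{(t,x)\in\Omega}L(t,x,0).
$$
Let $(\hat u,\hat x)$ be any solution to (\ref{P}), and let $J$ be its cost. The zero process is admissible, so $J\leq\int_0^1L(t,0,0)\,dt$. Since $|u|\leq r_0+L(t,x,u)$, we get $\int_0^1|\hat u|\,dt\leq c$, and hence $|\hat x(t)|\leq c_gc$. Thus
\begin{equation}\label{apriori}
J\leq\Lambda_0,\qquad L(t,\hat x(t),0)\leq\Lambda_0\quad\mbox{for all }t\in[0,1].
\end{equation}

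\subsection*{Autonomous case}

\begin{theorem}\label{th1}
Let $L=L(x,u)$ satisfy (C1) and (C2), and let $g=g(x)$ satisfy $|g|\leq c_g$. Then, almost everywhere,
$$
|\hat u(t)|\leq\sqrt{\frac{2}{\mu}\Lambda_0}.
$$
\end{theorem}

\subsection*{Nonautonomous case}

Fix any $\beta\geq\delta/\xi$ and put
$$
\eta=\sup_{r\geq0}\frac{r}{\theta(r)+\beta},\qquad N=c_{\nabla g}\eta(\Lambda_0+\beta).
$$

\begin{theorem}\label{th2}
Let (C1)--(C4) hold. Put $K=1+N$ if $g=g(t)$, and $K=e^N$ otherwise. Then, almost everywhere,
$$
|\hat u(t)|\leq\sqrt{\frac{2}{\mu}(\Lambda_0+\beta)(1+K\xi)}.
$$
\end{theorem}

Let us check that these theorems contain the bounds of \cite[Theorems 2 and 3]{OS}. There $\beta=\sigma((c+1)/T_0)$, where
$$
\sigma(r)=\max_{(t,x)\in\Omega,\;|u|\leq r}\bigl(\langle\nabla_uL(t,x,u),u\rangle-L(t,x,u)\bigr)
$$
and $T_0\in(0,1)$ is chosen so that $\beta>\delta/\xi$. With $\Lambda_1=\max_\Omega|\nabla_uL(t,x,0)|$, both bounds have the form
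\begin{equation}\label{old}
|\hat u(t)|\leq\max\left\{\sqrt{\frac{2}{\mu}(\Lambda_0+\beta)(1+\gamma\xi)},\;
\frac{\Lambda_1+\sqrt{\Lambda_1^2+4\mu\Lambda_0}}{2}\right\}.
\end{equation}
In the autonomous case $\gamma=0$, and (\ref{old}) follows at once from Theorem \ref{th1}. In the case $g=g(t)$,
$$
\gamma=(1+a)e^b,\quad\mbox{where}\quad a=\frac{c_{\nabla g}}{c_g\xi},\quad b=c_g\eta\xi(\Lambda_0+\beta).
$$
Here $K=1+ab\leq(1+a)e^b=\gamma$, so (\ref{old}) follows from Theorem \ref{th2}. The second entry of the maximum is not needed in either case.

\section{Auxiliary propositions}\label{aux}

Let $r>0$ be such that the set $S=\{t\in[0,1]\mid|\hat u(t)|>r\}$ has positive measure. To prove the theorems, it suffices to show that every such $r$ obeys the asserted bound. For $\varepsilon>0$ put
$$
\lambda(t)=1+\varepsilon\chi_S(t),\qquad
\varphi(t)=\int_0^t\lambda(s)\,ds,\qquad T=\varphi^{-1}(1).
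$$
Then $0\leq\varphi(t)-t\leq\varepsilon|S|$ and $T\leq1$. The map $\varphi:[0,T]\rightarrow[0,1]$ is increasing and bi-Lipschitz, so it may be used to change variables in Lebesgue integrals. Let $y$ be a solution to
\begin{equation}\label{y}
y(t)=\int_0^tg(\varphi(s),y(s))\hat u(s)\,ds,\qquad t\in[0,T].
\end{equation}
If $g=g(x)$, we take $y=\hat x$. If $g=g(t)$, then (\ref{y}) is an explicit formula. In general a solution exists by Carath\'eodory's theorem, since $g$ is bounded and continuous.

In the two lemmas below $\beta\geq0$ is arbitrary, $F=L+\beta$, and
$$
I=J+\beta=\int_0^1F(t,\hat x,\hat u)\,dt.
$$

\begin{lemma}\label{lem1}
We have
$$
I\leq\int_0^T\lambda F(\varphi,y,\hat u/\lambda)\,dt.
$$
\end{lemma}

\begin{proof}
Define $(u,x)$ on $[0,1]$ by
$$
u(\varphi(t))=\hat u(t)/\lambda(t),\qquad x(\varphi(t))=y(t),\qquad t\in[0,T].
$$
The substitution $\tau=\varphi(t)$ shows that $u$ is integrable and turns (\ref{y}) into $x(\tau)=\int_0^\tau g(s,x(s))u(s)\,ds$. So $(u,x)$ is admissible, and optimality gives $I\leq\int_0^1F(\tau,x(\tau),u(\tau))\,d\tau$. The same substitution in this integral proves the lemma.
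\end{proof}

\begin{lemma}\label{lem2}
We have
$$
\int_0^T\lambda F(t,\hat x,\hat u/\lambda)\,dt\leq
I+\varepsilon|S|\left(\Lambda_0+\beta-\frac{\mu r^2}{2(1+\varepsilon)}\right).
$$
\end{lemma}

\begin{proof}
Fix $t\in S$, and write $f=F(t,\hat x(t),\cdot)$ and $w=\hat u(t)/(1+\varepsilon)$. Condition (C2) at the point $w$, with $v=\hat u(t)$ and with $v=0$, gives
\begin{align*}
f(w)+\varepsilon\langle\nabla f(w),w\rangle+\frac{\mu}{2}\varepsilon^2|w|^2&\leq f(\hat u(t)),\\
f(w)-\langle\nabla f(w),w\rangle+\frac{\mu}{2}|w|^2&\leq f(0).
\end{align*}
Add $\varepsilon$ times the second inequality to the first. Since $f(0)\leq\Lambda_0+\beta$ by (\ref{apriori}), and $(1+\varepsilon)|w|>r$, we obtain
$$
(1+\varepsilon)f(w)\leq f(\hat u(t))+\varepsilon\left(\Lambda_0+\beta-\frac{\mu r^2}{2(1+\varepsilon)}\right).
$$
Outside $S$ we have $\lambda F(t,\hat x,\hat u/\lambda)=F(t,\hat x,\hat u)$. Integration gives the required bound for the integral over $[0,1]$. The integral over $[0,T]$ is no larger, because $F>0$.
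\end{proof}

\section{Proof of Theorem \ref{th1}}

Take $\beta=0$. Since $y=\hat x$ and $L$ does not depend on $t$, the integrals in Lemmas \ref{lem1} and \ref{lem2} coincide. Hence $\mu r^2/(2(1+\varepsilon))\leq\Lambda_0$. Let $\varepsilon\downarrow0$. \qed

\section{Proof of Theorem \ref{th2}}

By (C1) and the definition of $\eta$ we have $|u|\leq\eta F(t,x,u)$. Together with (\ref{apriori}), this gives $c_{\nabla g}\int_0^1|\hat u|\,dt\leq c_{\nabla g}\eta I\leq N$. We first show that
\begin{equation}\label{shift}
|\varphi(t)-t|+|y(t)-\hat x(t)|\leq K\varepsilon|S|,\qquad t\in[0,T].
\end{equation}
If $g=g(t)$, this follows from
$$
|y(t)-\hat x(t)|\leq\int_0^t|g(\varphi(s))-g(s)|\,|\hat u(s)|\,ds\leq N\varepsilon|S|.
$$
For general $g$, the left-hand side $d(t)$ of (\ref{shift}) satisfies $d(t)\leq\varepsilon|S|+c_{\nabla g}\int_0^td(s)|\hat u(s)|\,ds$, and Gronwall's inequality gives $d(t)\leq e^N\varepsilon|S|$.

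Since $\beta\geq\delta/\xi$, condition (C3) implies $|\nabla_{(t,x)}\ln F|\leq\xi$. So (\ref{shift}) yields
$$
e^{-K\xi\varepsilon|S|}F(\varphi(t),y(t),v)\leq F(t,\hat x(t),v),\qquad t\in[0,T],\quad v\in R^m.
$$
Take $v=\hat u(t)/\lambda(t)$, multiply by $\lambda(t)$, and integrate over $[0,T]$. By Lemmas \ref{lem1} and \ref{lem2},
$$
(1-K\xi\varepsilon|S|)I\leq e^{-K\xi\varepsilon|S|}I\leq
I+\varepsilon|S|\left(\Lambda_0+\beta-\frac{\mu r^2}{2(1+\varepsilon)}\right).
$$
Subtract $I$, divide by $\varepsilon|S|$, and let $\varepsilon\downarrow0$:
$$
\frac{\mu}{2}r^2\leq\Lambda_0+\beta+K\xi I\leq(\Lambda_0+\beta)(1+K\xi).\qquad\qed
$$

\section{On the growth condition}\label{ex}

This section is independent of the proofs above. It shows that, for $g=g(t)$, bound (\ref{old}) can fail if (C3) is replaced by (\ref{printed}).

Let $n=m=1$. Fix a smooth function $\psi\geq0$ on $R$ with support in $(0,1)$ and $\int\psi^2\,dt=1$. For $0<h\leq1/3$ put
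\begin{align*}
g(t)&=h\psi(t/h)+\psi(3t-2),\\
L(t,x,u)&=1+u^2+3\psi(3t-1)^2\bigl(1-\sin(h^{-3/2}x)\bigr).
\end{align*}
The function $g$ vanishes on $[1/3,2/3]$, and $\nabla_{(t,x)}L$ vanishes outside this interval. So (\ref{printed}) holds with $\xi=\delta=1$. Conditions (C1), (C2) and (C4) hold with
$$
\theta(r)=1+r^2,\qquad\mu=2,\qquad c_g=\max\psi,\qquad c_{\nabla g}=3\max|\psi'|.
$$
Taking $r_0=1$ and $T_0=1/2$, we find
$$
c=3,\quad\Lambda_0\leq1+6\max\psi^2,\quad\Lambda_1=0,\quad\sigma(r)=r^2-1,\quad\beta=63,\quad\eta=1/16.
$$
Thus the right-hand side of (\ref{old}) is bounded uniformly in $h$.

Now put $e_h(t)=h^{-1/2}\psi(t/h)$, so that $\int_0^1e_h^2\,dt=1$. For a control $u$, let $z=\int_0^1e_hu\,dt$. Its trajectory equals $h^{3/2}z$ on $[1/3,2/3]$, so its cost is
$$
2+\int_0^1u^2\,dt-\sin z\geq2+z^2-\sin z.
$$
The inequality is that of Cauchy--Schwarz, and equality holds only for $u=ze_h$. The function $z^2-\sin z$ is strictly convex and coercive, and its derivative at $0$ is $-1$. It therefore has a unique minimum point $z_0>0$. Hence the optimal control is $\hat u=z_0e_h$, and
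$$
\max_t|\hat u(t)|=z_0h^{-1/2}\max\psi\rightarrow\infty\quad\mbox{as }h\downarrow0.
$$
Since $\hat u$ is continuous, (\ref{old}) fails on a set of positive measure for all small $h$.

\begin{thebibliography}{99}

\bibitem{AS} Alberti, G., Serra Cassano, F.: Non-occurrence of gap for one-dimensional autonomous functionals. In: Calculus of Variations, Homogenization and Continuum Mechanics, Ser. Adv. Math. Appl. Sci. 18, 1--17, World Scientific (1994)

\bibitem{AAB} Ambrosio, L., Ascenzi, O., Buttazzo, G.: Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands. J. Math. Anal. Appl. 142, 301--316 (1989)

\bibitem{BM} Bettiol, P., Mariconda, C.: Uniform boundedness for the optimal controls of a discontinuous, non-convex Bolza problem. ESAIM Control Optim. Calc. Var. 29, article 12 (2023)

\bibitem{Ce} Cellina, A.: The classical problem of the calculus of variations in the autonomous case: relaxation and Lipschitzianity of solutions. Trans. Amer. Math. Soc. 356, 415--426 (2004)

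\bibitem{CF} Cellina, A., Ferriero, A.: Existence of Lipschitzian solutions to the classical problem of the calculus of variations in the autonomous case. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 20, 911--919 (2003)

\bibitem{ClV} Clarke, F.H., Vinter, R.B.: Regularity properties of solutions to the basic problem in the calculus of variations. Trans. Amer. Math. Soc. 289, 73--98 (1985)

\bibitem{DF} Dal Maso, G., Frankowska, H.: Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton-Jacobi equations. Appl. Math. Optim. 48, 39--66 (2003)

\bibitem{G} Gamkrelidze, R.V.: Principles of Optimal Control Theory. Plenum Press, New York (1978)

\bibitem{M} Mariconda, C.: Equi-Lipschitz minimizing trajectories for non coercive, discontinuous, non convex Bolza controlled-linear optimal control problems. Trans. Amer. Math. Soc. Ser. B 8, 899--947 (2021)

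\bibitem{OS} Oliveira, M., Smirnov, G.: Explicit bounds for solutions to optimal control problems. arXiv:1712.04830 (2017)

\bibitem{OS2} Oliveira, M., Smirnov, G.: Explicit bounds for Lipschitz constant of solution to basic problem in calculus of variations. arXiv:1712.04825 (2017)

\bibitem{ST} Sarychev, A.V., Torres, D.F.M.: Lipschitzian regularity of minimizers for optimal control problems with control-affine dynamics. Appl. Math. Optim. 41, 237--254 (2000)

\bibitem{To} Tonelli, L.: Sur une m\'ethode directe du calcul des variations. Rend. Circ. Mat. Palermo 39, 233--264 (1915)

\end{thebibliography}

\end{document}
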